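\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title[Backward stochastic systems with couplings outside the control region]{Null Controllability for Coupled Backward Stochastic Parabolic Equations with Deterministic Couplings Outside the Control Region}
\author{Claude}
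\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n$ coupled backward stochastic parabolic equations with reaction and convection terms and one distributed control. Boulite, Elgrou and Maniar proved null controllability for cascades whose couplings are bounded away from zero, with a fixed sign, on a common open part of the control region. We extend their theorem to cascades in which each equation is linked to the previous one either through the state or through the martingale integrand. If the coefficients are deterministic, a link of the second kind may be located anywhere in the domain. We then show that couplings through the state may also be located anywhere, and that no cascade structure is needed, if the coefficients are deterministic and the matrix acting on the martingale integrand is constant and diagonal with distinct entries. If, in addition, the convection is diagonal and the couplings are continuous and independent of time, null controllability is equivalent to accessibility in the coupling graph. These results hold in any dimension and any time $T$, with cost at most $e^{c/T}$ for small $T$, and involve no geometric control condition.
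\end{abstract}
\maketitle
\smallskip
\textbf{Keywords:} Null controllability, Stochastic parabolic systems, Disjoint control and coupling regions, Carleman estimates, Observability.

\section{Introduction and main results}

We work on a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a real Brownian motion $W$, with its augmented natural filtration $\{\mathcal F_t\}$. A subscript $\mathcal F$ on a space of processes means that they are adapted, and a subscript $\mathcal F_t$ on a space of random variables means that they are $\mathcal F_t$-measurable. The essential supremum over all variables is written $|\cdot|_\infty$, a star denotes transposition, and $e_1,\dots,e_n$ is the canonical basis of $\R^n$, where $n\ge2$.

Fix $T>0$, a bounded connected open set $G\subset\R^N$ of class $C^2$, and a nonempty open set $G_0\Subset G$. Put $Q=(0,T)\times G$, $\Sigma=(0,T)\times\partial G$ and $Q_0=(0,T)\times G_0$. For scalar and vector functions alike, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2(G)$, and $\|\cdot\|_{\cO}$ is the norm of $L^2(\cO)$.

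Our object is the system
\begin{equation}\label{sys}
\begin{cases}
dy+L(t)y\,dt=\left(Ay+C\cdot\nabla y+BY+D\chi_{G_0}u\right)dt+Y\,dW(t)&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(T)=y^T&\text{in }G,
\end{cases}
\end{equation}
with $\R^n$-valued unknowns $y,Y$, a scalar control $u$ and a vector $D=(d_1,\dots,d_n)^*\in\R^n$. The entries of $A=(a_{ij})$ and $B=(b_{ij})$ belong to $L^\infty_{\mathcal F}(0,T;L^\infty(G))$, and those of $C=(C_{ij})$ to $L^\infty_{\mathcal F}(0,T;L^\infty(G;\R^N))$. The principal part is $L=\operatorname{diag}(L_1,\dots,L_n)$, with $L_k=\nabla\cdot(\beta^k\nabla\,\cdot\,)$. The matrices $\beta^k$ are symmetric, satisfy $\beta^k\ge\beta_0I$ for some $\beta_0>0$, and have entries of norm at most $\beta_1$ in $L^\infty_{\mathcal F}(\Omega;C^1([0,T];W^{1,\infty}(G)))$. This is the setting of \cite{BEM}, to which we refer for well-posedness. We say that \emph{the coefficients are deterministic} if $A,B,C$ and the $\beta^k$ do not depend on $\omega\in\Omega$. The terminal state is random in all cases.

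System \eqref{sys} is \emph{null controllable with cost at most $\mathcal C$} if for each $y^T\in L^2_{\mathcal F_T}(\Omega;L^2(G;\R^n))$ there is $u\in L^2_{\mathcal F}(0,T;L^2(G_0))$ such that
\[
y(0)=0\quad\mathbb P\text{-a.s.},\qquad \E\int_{Q_0}u^2\,dx\,dt\le \mathcal C^2\,\E\|y^T\|^2 .
\]

We first consider cascades, in which $B$ is allowed the same shape as $A$:
\begin{equation}\label{shape}
D=e_1,\qquad a_{ij}=b_{ij}=0\ \text{ for } i>j+1,\qquad C_{ij}=0\ \text{ for } i>j.
\end{equation}
We assume that there are $a_0>0$ and nonempty open sets $\cO_1\subset G_0$ and $\cO_2,\dots,\cO_n\subset G$ such that each $i\in\{2,\dots,n\}$ is of one of the following two types.
\begin{enumerate}
\item[(D)] \emph{Drift link:} $b_{i,i-1}\equiv0$, one of the functions $\pm a_{i,i-1}$ is at least $a_0$ a.e.\ in $\Omega\times(0,T)\times\cO_i$, and $\cO_i=\cO_{i-1}$.
\item[(N)] \emph{Noise link:} $a_{i,i-1}\equiv0$, and one of the functions $\pm b_{i,i-1}$ is at least $a_0$ a.e.\ in $\Omega\times(0,T)\times\cO_i$.
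\end{enumerate}
No sign is imposed outside $\cO_i$. Let $M_0=\max_i(|a_{i,i-1}|_\infty+|b_{i,i-1}|_\infty)$. For $i\le j$, let $p_{ij}$ and $q_{ij}$ be the numbers of drift links and of noise links among $i+1,\dots,j$. For $k=2,3$, set
\[
R_k=\max_{i\le j}\,\max\Big\{1,\ |a_{ij}|_\infty^{\frac{2}{k+kp_{ij}+q_{ij}}},\ |b_{ij}|_\infty^{\frac{2}{1+kp_{ij}+q_{ij}}},\ |C_{ij}|_\infty^{\frac{2}{1+kp_{ij}+q_{ij}}}\Big\}.
\]

\begin{thm}\label{thmA}
Assume \eqref{shape}, and that each $i\in\{2,\dots,n\}$ satisfies {\rm(D)} or {\rm(N)}. Assume also one of the following:
\begin{enumerate}[\rm(i)]
\item $\cO_1=\dots=\cO_n$, the coefficients being possibly random;
\item the coefficients are deterministic, the set $\cO_i$ of each noise link being arbitrary.
\end{enumerate}
Then \eqref{sys} is null controllable with cost at most $\exp(c_0K)$, where
\[
K=\frac1T+R_3+TR_2
\]
and $c_0$ depends only on $G,n,\cO_1,\dots,\cO_n,a_0,M_0,\beta_0,\beta_1$.
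\end{thm}

Our second result frees the location of the drift couplings, and drops \eqref{shape}, for a special class of matrices $B$. For $j\ne k$, write $j\to k$ if $C_{kj}\equiv0$ and one of the functions $\pm a_{kj}$ is at least some $a_0>0$ a.e.\ in $(0,T)\times\cO_{kj}$, for some nonempty open set $\cO_{kj}\subset G$. Call an index $k$ \emph{accessible} if $d_k\neq0$, or if there is a path $j\to\dots\to k$ with $d_j\ne0$.

\begin{thm}\label{thmB}
Assume that the coefficients are deterministic and that $B=\operatorname{diag}(b_1,\dots,b_n)$, with pairwise distinct constants $b_i\in\R$. If every index is accessible, then \eqref{sys} is null controllable with cost at most $\exp(c_0K)$, where $K=1+T+1/T$. The constant $c_0$ depends only on $G,G_0,n,\beta_0,\beta_1,B,D,|A|_\infty,|C|_\infty,a_0$ and the sets $\cO_{kj}$.
\end{thm}

The sets $\cO_{kj}$ need not meet $G_0$ or each other. For continuous couplings, both theorems give characterizations.

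\begin{cor}\label{cor}
Assume that the coefficients are deterministic.
\begin{enumerate}[\rm1.]
\item Let \eqref{shape} hold with $A$ upper triangular, and let the $b_{i,i-1}$ be continuous functions of $x$ alone. Then \eqref{sys} is null controllable if and only if no $b_{i,i-1}$ vanishes identically in $G$.
\item Let $B$ be as in Theorem \ref{thmB}, let $C$ be diagonal, and let the $a_{kj}$, $k\neq j$, be continuous functions of $x$ alone, so that $j\to k$ means $a_{kj}\not\equiv0$. Then \eqref{sys} is null controllable if and only if every index is accessible.
\end{enumerate}
\end{cor}

\begin{rmk}
The main theorem of Boulite, Elgrou and Maniar \cite[Theorem 1.1]{BEM} is the case of Theorem \ref{thmA} in which all links are drift links; then (i) holds automatically. Their cost estimate follows from ours, since in that case $p_{ij}=j-i$, $q_{ij}=0$ and $R_2\le1+\max_{i\le j}(|a_{ij}|_\infty+|b_{ij}|_\infty^2+|C_{ij}|_\infty^2)$. They ask when their coupling condition is necessary, and what happens for general coupling matrices and control vectors \cite[Remarks 1.2 and 1.4]{BEM}. Part 2 of Corollary \ref{cor} answers both questions within the class that it covers.
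\end{rmk}

For deterministic parabolic equations, null controllability goes back to \cite{FI,LR}. Cascades whose couplings are active in the control region were treated by Gonz\'alez-Burgos and de Teresa \cite{GT}. The picture changes when the two regions are disjoint. Null controllability was obtained for nonnegative couplings in dimension one \cite{RT}, and in higher dimension when both regions satisfy the geometric control condition \cite{AL}. For couplings that change sign, approximate controllability can fail \cite{BO}, and a positive minimal control time can appear \cite{ABGT}, already on an interval.

For a single stochastic parabolic equation, Carleman estimates were developed in \cite{BRT,TZ,Liu}, and in \cite{BBEM} with convection terms. Backward stochastic cascades with drift links were studied by Li and L\"u \cite{LL} for $n=2$, by Fadili \cite{F23} for $n\ge2$, and in \cite{BEM}. Coupling through $Y$ was used by Fadili and Maniar \cite{FM}. According to the account in \cite{F26}, they treat two heat equations under a local sign condition, so the mechanism of a noise link in case (i) is due to them. More recently, Fadili \cite{F26} characterized null controllability by a noncommutative Kalman condition when $A$ and $B$ are constant, $C=0$, and all the $L_k$ are the same multiple of the Laplacian.

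In the results on \eqref{sys} that we know, the couplings are active in the control region. The main novelty of Theorem \ref{thmA}(ii) and Theorem \ref{thmB} is that the noise removes this requirement, with no geometric condition, global sign condition or minimal time in its place.

The adjoint system of \eqref{sys} is
\begin{equation}\label{adj}
\begin{cases}
dz-L(t)z\,dt=\left(-A^*z+\nabla\cdot(C^*z)\right)dt-B^*z\,dW(t)&\text{in }Q,\\
z=0&\text{on }\Sigma,\\
z(0)=z^0&\text{in }G,
\end{cases}
\end{equation}
where $(C^*z)_j=\sum_iC_{ij}z_i$. Both theorems will follow by duality from the next inequality.

\begin{prop}\label{propobs}
Under the assumptions of Theorem \ref{thmA} or of Theorem \ref{thmB}, and with the corresponding $c_0$ and $K$, every solution of \eqref{adj} satisfies
\begin{equation}\label{obs}
\E\|z(T)\|^2\le \exp(2c_0K)\,\E\int_{Q_0}|D^*z|^2\,dx\,dt.
\end{equation}
\end{prop}

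Here is the idea of the proof for deterministic coefficients. Call $v$ a \emph{free solution} if it solves \eqref{adj} with the stochastic integral deleted. By the It\^o isometry, the contributions of the noise at different times cannot cancel in the observation. Hence, if a state is hard to observe, so is $B^*v(t)$ at most later times along the free solution issued from it. For a noise link, this gives information on $b_{i,i-1}v_i$ in all of $G$, but only after parabolic smoothing. A weighted backward uniqueness estimate undoes the smoothing at an acceptable price. For Theorem \ref{thmB}, we use the same principle many times in order to reset all components but one to zero. This nearly decouples the equations, as in the quantum Zeno effect \cite{MS}.

\begin{rmk}\label{rmksharp}
Three of our assumptions cannot simply be deleted. Take $n=2$, $L_1=L_2=\Delta$, $C=0$ and $D=e_1$. Let $\varphi_1>0$ be the first Dirichlet eigenfunction, with eigenvalue $\lambda_1$, and let $0\not\equiv\psi\in C_0^\infty(G\setminus\overline{G_0})$. Following the type of obstruction found in \cite{BO}, let the only nonzero entry of $A$ be
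\[
a_{21}=(\Delta\psi+\lambda_1\psi)/\varphi_1 .
\]
This function is smooth, and the Fourier transform shows that $\Delta\psi+\lambda_1\psi\not\equiv0$. The vector $v=(\psi,\varphi_1)$ satisfies $\Delta v-A^*v=-\lambda_1v$. If $B^*v=bv$ for some $b\in\R$, then $z=\exp(-\lambda_1t-bW(t)-b^2t/2)\,v$ solves \eqref{adj}, and $z_1=0$ in $Q_0$. By the duality identity \eqref{dual} below, $y^T=z(T)$ cannot be steered to zero.

The choice $B=bI$ shows that we can delete neither the condition $\cO_i=\cO_{i-1}$ in (D) nor the distinctness of the $b_i$ in Theorem \ref{thmB}. The same system is null controllable for every $B=\operatorname{diag}(b_1,b_2)$ with $b_1\ne b_2$. The choice $b_{11}=b_{12}=0$, $b_{21}=\psi/\varphi_1$, $b_{22}=1$ shows that we cannot delete the condition $a_{i,i-1}\equiv0$ in (N).
\end{rmk}

\begin{rmk}
Our treatment of couplings outside $G_0$ relies on the coefficients being deterministic, through Lemma \ref{lmgram}. We do not know whether Theorem \ref{thmA}(ii) and Theorem \ref{thmB} hold for random coefficients.
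\end{rmk}

Section \ref{sec2} contains the weighted estimates. In Section \ref{sec3} we show how the noise carries the observation to the coupling regions. Proposition \ref{propobs} and the controllability results are proved in Section \ref{sec4}.

\section{Carleman estimates and weighted inequalities}\label{sec2}

The letter $c$ denotes constants, at least $1$, which depend on the same data as $c_0$. Unless we say otherwise, they may also depend on those parameters $H,M,\mu,\eps$ that have already been fixed. They never depend on $T$, on the solution, or on the quantities $R,\tau,s,t^*$ introduced below.

\subsection{Normalization and weights}
In the setting of Theorem \ref{thmA}, write $\hat a_j=a_{j+1,j}$ and $\hat b_j=b_{j+1,j}$. After changing the signs of some of $z_2,\dots,z_n$, we may assume that (D) and (N) hold with the sign $+$. For $k\in\{2,3\}$, the substitution
\begin{equation}\label{scal}
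z_j\longmapsto R_k^{-(kp_{1j}+q_{1j})/2}\,z_j
\end{equation}
leaves $z_1$ unchanged and gives a system of the same shape. Its subdiagonal coefficients are $R_k^{k/2}\hat a_j$ and $R_k^{1/2}\hat b_j$. For $i\le j$, its coefficients satisfy $|a_{ij}|\le R_k^{k/2}$ and $|b_{ij}|,|C_{ij}|\le R_k^{1/2}$.

Until the last step of the proof of Proposition \ref{propobs}, we work with the system obtained for $k=3$, and we put $R=R_3$. In the setting of Theorem \ref{thmB}, we make no substitution and put $R=1$. In both settings,
\begin{equation}\label{size}
|A|_\infty\le cR^{3/2},\qquad |B|_\infty+|C|_\infty\le cR^{1/2}.
\end{equation}

Let $\tau\ge1$ be a large parameter, and consider the time intervals
\[
J=\Big(s,s+\frac1\tau\Big)\subset(0,T),\qquad J_0=\Big(s+\frac1{4\tau},s+\frac3{4\tau}\Big),\qquad J_1=\Big(s+\frac1{3\tau},s+\frac2{3\tau}\Big).
\]
We study weak solutions, with at most $n$ components, of
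\begin{equation}\label{gen}
dw-Lw\,dt=(f+\nabla\cdot F)\,dt+g\,dW(t),\qquad w=0\text{ on }\partial G.
\end{equation}
Here $L$ is diagonal with entries among $L_1,\dots,L_n$, and $f,F,g$ are adapted and square integrable. For a deterministic Lipschitz function $\Theta(t,x)$, It\^o's formula and Young's inequality give
\begin{equation}\label{en}
\begin{aligned}
&\E\|e^\Theta w(t)\|^2+\beta_0\,\E\int_{t'}^t\|e^\Theta\nabla w\|^2\le \E\|e^\Theta w(t')\|^2\\
&\qquad+\E\int_{t'}^t\!\int_Ge^{2\Theta}\Big[\big(2\Theta_t+c|\nabla\Theta|^2\big)|w|^2+2|f||w|+c|F|^2+|g|^2\Big],\qquad t'\le t,
\end{aligned}
\end{equation}
with $c$ independent of $\Theta$.

\begin{df}
Let $M\ge1$. An \emph{$M$-weight} is a deterministic Lipschitz function $\Theta$ with $|\nabla\Theta|\le M\tau$ and $|\Theta_t|\le M\tau^2$. A solution of \eqref{gen} on $J$ is \emph{$M$-tame} if, for every $M$-weight $\Theta$ and every $t\in\overline J$,
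\begin{equation}\label{tame}
\E\int_s^t\Big(\|e^\Theta f\|^2+\tau^2\|e^\Theta F\|^2+\tau^2\|e^\Theta g\|^2\Big)\le\frac{\tau^3}{M}\,\E\int_s^t\|e^\Theta w\|^2 .
\end{equation}
\end{df}

The condition becomes stronger as $M$ grows. By \eqref{size}, solutions of \eqref{adj} and free solutions are $M$-tame when $\tau\ge cMR$. For an $M$-tame solution and an $M$-weight, \eqref{en} yields
\begin{equation}\label{en2}
\begin{aligned}
&\E\|e^\Theta w(t)\|^2+\beta_0\,\E\int_s^t\|e^\Theta\nabla w\|^2\\
&\qquad\le\E\|e^\Theta w(s)\|^2+\E\int_s^t\!\int_G\big(2\Theta_t+c|\nabla\Theta|^2+c\tau^{3/2}\big)e^{2\Theta}|w|^2,
\end{aligned}
\end{equation}
with $c$ independent of $M$. Taking $\Theta=0$ and using Gronwall's inequality, we get for $\tau\ge c$
\begin{equation}\label{growth}
\sup_{t\in\overline J}\E\|w(t)\|^2\le e^\tau\,\E\|w(s)\|^2 .
\end{equation}

For $H\ge1$, let $\cW_H$ be the set of functions $\theta=e^{\tau\phi}$ with $0\le\phi\in C_0^\infty(G)$ and $|\phi|_{C^2}\le H$. For such $\theta$, define
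\[
\|\varphi\|_{+\theta}^2=\|\theta\varphi\|^2+\tau^{-2}\|\theta\nabla\varphi\|^2,\qquad
\|v\|_{-\theta}=\sup\big\{\langle v,\theta^2\varphi\rangle:\ \varphi\in H^1_0,\ \|\varphi\|_{+\theta}\le1\big\}.
\]
Both $\|v\|$ and $\|v\|_{-\theta}$ are at most $\|\theta v\|$.

Fix $\xi_0\in C_0^\infty((\frac14,\frac34);[0,1])$ equal to $1$ on $[\frac13,\frac23]$. For each nonempty open set $\cO\subset G$, fix a ball $\cO'\Subset\cO$ and a function $\xi\in C_0^\infty(\cO;[0,1])$ equal to $1$ on $\cO'$. The \emph{bump of height $H$ over $\cO$} is
\[
\theta(t,x)=\exp\big(H\tau\,\xi_0(\tau(t-s))\,\xi(x)\big).
\]
It takes values in $[1,e^{H\tau}]$, equals $1$ outside $J_0\times\cO$, and equals $e^{H\tau}$ on $J_1\times\cO'$. Moreover, $\theta(t,\cdot)\in\cW_{cH}$ and $\log\theta$ is a $cH$-weight. If $w$ is $M$-tame with $M\ge cH$, then \eqref{en2} gives
\begin{equation}\label{cacc}
\E\int_J\|w\|_{+\theta}^2\le c_H\,\E\int_J\|\theta w\|^2+c\,\E\|w(s)\|^2 .
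\end{equation}
Here and below, $c_H$ may depend on $H$, but not on $M$ or $\eps$.

\subsection{Propagation of smallness}
We use the following Carleman estimate from \cite[Theorem 3.3]{BBEM}; see also \cite[Theorem 2.1]{BEM}.

\begin{thm}\label{thmcarl}
Let $\cO'\subset G$ be nonempty and open. There are a strictly positive function $\alpha\in C^2(\overline G)$ and $c_1\ge1$, depending only on $G,\cO',\beta_0,\beta_1$, with the following property. Let $I=(t_1,t_2)\subset(0,T)$ have length $h\le1$, let $\lambda\ge c_1h$, and put $\ell(t)=\lambda/((t-t_1)(t_2-t))$ and $\theta_0=e^{-\ell\alpha}$. Then every solution of \eqref{gen} on $I$ satisfies
\begin{equation}\label{carl}
\E\int_I\ell^3\|\theta_0w\|^2\le c_1\E\int_I\Big(\ell^3\|\theta_0w\|_{\cO'}^2+\|\theta_0f\|^2+\ell^2\|\theta_0F\|^2+\ell^2\|\theta_0g\|^2\Big).
\end{equation}
\end{thm}

The references state this for one equation and $t_1=0$. The form above follows by conditioning on $\mathcal F_{t_1}$, translating time and summing over the components.

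\begin{lm}\label{lmprop}
Let $\cO\subset G$ be nonempty and open, and let $\mu\ge1$. There are $H,M\ge1$ such that, for $\tau\ge M$, every $M$-tame solution satisfies
\[
\E\|w(s+1/\tau)\|^2\le e^{-\mu\tau}\Big(\E\int_J\|\theta w\|^2+\E\|w(s)\|^2\Big),
\]
where $\theta$ is the bump of height $H$ over $\cO$.
\end{lm}

\begin{proof}
In this proof $c$ is independent of $\mu$, $H$ and $M$. Let $\mathcal B$ be the quantity in parentheses. We apply \eqref{carl} on $I=J_1$ with $\lambda=c_1h$, so that $\ell\ge\tau$ and $|\ell'|\le\ell^2$. Extend $\theta_0$ by zero to $J\times G$, and put $\Theta=\log\max(\theta_0,e^{-H\tau})$.

Where $\theta_0>e^{-H\tau}$ we have $\ell\le cH\tau$, so $\Theta$ is a $cH^2$-weight. Since $xe^{-x}$ decreases on $[1,\infty)$, we also have $\ell\theta_0\le cH\tau e^\Theta$ on all of $J_1\times G$. If $M$ is a large multiple of $H^2$, then by \eqref{tame} the contribution of $f,F,g$ to the right side of \eqref{carl} is at most
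\[
\frac{\tau^3}2\,\E\int_J\big(\|\theta_0w\|^2+e^{-2H\tau}\|w\|^2\big).
\]
We absorb the first term and estimate the second by \eqref{growth}. The local term in \eqref{carl} is at most $ce^{-2H\tau}\mathcal B$, because $\ell^3\theta_0^2\le c$ and $\theta=e^{H\tau}$ on $J_1\times\cO'$. On the middle half $J_2=(t',t'')$ of $J_1$ we have $\theta_0\ge e^{-c\tau}$. Therefore
\begin{equation}\label{mid}
\E\int_{J_2}\|w\|^2\le e^{(c-2H)\tau}\mathcal B .
\end{equation}

Now let $\Theta=\Theta(t)$ be the continuous function which equals $-H\tau$ on $[s,t']$, is affine on $J_2$ with $\Theta(t'')=0$, and has slope $-\tau^2$ after $t''$. It is a $6H$-weight, and $\Theta(s+1/\tau)\ge-\tau$. For large $\tau$, the last integrand in \eqref{en2} is nonpositive after $t''$. Using \eqref{growth} before $t'$, we get
\[
e^{-2\tau}\E\|w(s+1/\tau)\|^2\le c\tau^{3/2}e^{(1-2H)\tau}\E\|w(s)\|^2+cH\tau^2\,\E\int_{J_2}\|w\|^2 .
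\]
Since $H\le M\le\tau$, this and \eqref{mid} give $\E\|w(s+1/\tau)\|^2\le e^{(c-2H)\tau}\mathcal B$. It remains to choose $2H=c+\mu$.
\end{proof}

\subsection{A weighted backward uniqueness estimate}
The next lemma recovers the initial state, in a weak weighted norm, from the state at time $s+1/\tau$. Its second step is a commutator computation of the kind used for backward uniqueness \cite{LM} and for weighted logarithmic convexity \cite{Ph}.

\begin{lm}\label{lmback}
Let $L$ be deterministic, $H\ge1$ and $\eps>0$. There is $M\ge1$ such that, for $\tau\ge M$ and $\theta\in\cW_H$, every deterministic $M$-tame solution with $g=0$ satisfies
\[
\|w(s)\|_{-\theta}\le\eps\|\theta w(s)\|+e^{M\tau}\|w(s+1/\tau)\| .
\]
\end{lm}

\begin{proof}
Take $s=0$, $h=1/\tau$ and $\theta=e^{\tau\phi}$. Let $\kappa\in(0,1)$ and $\Lambda_0\ge1$ be parameters, and put $\Lambda=\Lambda_0\tau^2$. In this proof $c$ may depend on $H$, but not on $\eps,\kappa,\Lambda_0,M$.

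\emph{Step 1: a good time close to $0$.} By \eqref{en2} with $\Theta=\tau\phi$ and Gronwall's inequality,
\begin{equation}\label{short}
\sup_{0\le t\le\tau^{-2}}\|\theta w(t)\|^2+\tau^2\int_0^{\tau^{-2}}\|w\|_{+\theta}^2\le c\|\theta w(0)\|^2 .
\end{equation}
Hence there is $t_1\in(0,\kappa^2\tau^{-2})$ such that $w(t_1)\in H_0^1$ and
\begin{equation}\label{good}
\|w(t_1)\|_{+\theta}\le c\kappa^{-1}\|\theta w(0)\| .
\end{equation}
We test \eqref{gen} with $\theta^2\varphi$, for $\varphi\in H^1_0$, and use the Cauchy--Schwarz inequality, \eqref{tame} and \eqref{short}. This gives
\begin{equation}\label{close}
\|w(t_1)-w(0)\|_{-\theta}\le c\int_0^{t_1}\big(\tau^2\|w\|_{+\theta}+\|\theta f\|+\tau\|\theta F\|\big)\le c\kappa\|\theta w(0)\| .
\end{equation}

\emph{Step 2: sources in $L^2$.} Let $v$ solve $v_t-Lv=f_1\in L^2((t_1,h)\times G)$, with Dirichlet conditions and $v(t_1)\in H_0^1$. Then $v\in H^1(t_1,h;L^2)\cap L^2(t_1,h;H^2\cap H_0^1)$. We argue on one component, with diffusion matrix $\beta$. Let $\Theta=\tau\phi+\eta(t)$, with $\eta$ smooth on $[t_1,h]$ and $\eta'\ge\tau^2$. Put
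\[
V=e^\Theta v,\qquad X=2\tau\beta\nabla\phi,\qquad q=\tau^2\beta\nabla\phi\cdot\nabla\phi,\qquad SV=-LV-(\eta'+q)V .
\]
Then
\begin{equation}\label{conj}
V_t+X\cdot\nabla V+SV=e^\Theta f_1-\tau(L\phi)V .
\end{equation}
The function $\mathfrak s(t)=\int_G\big(\beta\nabla V\cdot\nabla V-(\eta'+q)V^2\big)$ is absolutely continuous, and
\begin{align*}
2\langle V_t,SV\rangle&=\mathfrak s'-\int_G\beta_t\nabla V\cdot\nabla V+\int_G(\eta''+q_t)V^2,\\
2\langle X\cdot\nabla V,SV\rangle&=\sum_{i,j,k}\int_G\big(2\beta_{ij}\,\partial_iX_k\,\partial_jV\partial_kV-\partial_k(X_k\beta_{ij})\,\partial_iV\partial_jV\big)+\int_G\nabla\cdot\big((\eta'+q)X\big)V^2 .
\end{align*}
There are no boundary terms, since $X$ has compact support in $G$. Note that $|X|+|\nabla X|\le c\tau$ and $|q|+|\nabla q|+|q_t|\le c\tau^2\le c\eta'$. Multiplying \eqref{conj} by $2SV$, we therefore obtain
\[
\mathfrak s'+\eta''\|V\|^2+2\|SV\|^2\le c\tau\|\nabla V\|^2+c\tau\eta'\|V\|^2+2\|SV\|\big(\|e^\Theta f_1\|+c\tau\|V\|\big).
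\]
Since $\beta_0\|\nabla V\|^2\le\|SV\|\|V\|+c\eta'\|V\|^2$, Young's inequality gives
\[
\mathfrak s'+(\eta''-c_2\tau\eta')\|V\|^2\le\|e^\Theta f_1\|^2,
\]
with $c_2$ independent of $\eta$. Choose $\eta(t_1)=0$ and $\eta'(t)=\Lambda e^{(c_2+1)\tau(t-t_1)}$, so that $\Lambda\le\eta'\le c\Lambda$ on $[t_1,h]$. Then $\mathfrak s(t_1)\le c\tau^2\|v(t_1)\|_{+\theta}^2-\Lambda\|\theta v(t_1)\|^2$ and $\mathfrak s(h)\ge-c\Lambda\|V(h)\|^2$. Integration in time yields
\begin{equation}\label{bw}
\Lambda\|\theta v(t_1)\|^2+\tau\Lambda\int_{t_1}^h\|e^\Theta v\|^2\le c\tau^2\|v(t_1)\|_{+\theta}^2+c\Lambda\|e^\Theta v(h)\|^2+\int_{t_1}^h\|e^\Theta f_1\|^2 .
\end{equation}

\emph{Step 3: the divergence term.} Let $\tilde w$ solve $\tilde w_t-L\tilde w+c_3\Lambda\tilde w=\nabla\cdot F$, with Dirichlet conditions and $\tilde w(t_1)=0$. Apply \eqref{en} to $e^{c_3\Lambda t}\tilde w$ with the weight $\Theta-c_3\Lambda t$. For a large constant $c_3$, this gives
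\[
\|e^\Theta\tilde w(h)\|^2+\Lambda\int_{t_1}^h\|e^\Theta\tilde w\|^2\le c\int_{t_1}^h\|e^\Theta F\|^2 .
\]
Estimate \eqref{bw} applies to $v=w-\tilde w$, with $f_1=f+c_3\Lambda\tilde w$. Hence
\begin{align*}
\Lambda\|\theta w(t_1)\|^2+\frac{\tau\Lambda}2\int_{t_1}^h\|e^\Theta w\|^2\le{}& c\tau^2\|w(t_1)\|_{+\theta}^2+c\Lambda\|e^\Theta w(h)\|^2\\
&+c\int_{t_1}^h\big(\|e^\Theta f\|^2+\Lambda\|e^\Theta F\|^2\big).
\end{align*}
Extend $\eta$ by zero on $[0,t_1]$, so that $\Theta$ is a $c\Lambda_0$-weight on $J$. If $M$ is a large multiple of $\Lambda_0$, then by \eqref{tame} the last term is at most $\frac12\tau\Lambda\int_0^h\|e^\Theta w\|^2$. We absorb the integral over $(t_1,h)$ and estimate the one over $(0,t_1)$ by \eqref{short}. Dividing by $\Lambda$ and using \eqref{good} and \eqref{close}, we reach
\[
\|w(0)\|_{-\theta}\le c\big(\kappa+\kappa^{-1}\Lambda_0^{-1/2}+\tau^{-1/2}\big)\|\theta w(0)\|+e^{c\Lambda_0\tau}\|w(h)\| .
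\]
We finish by choosing $\kappa$ small, then $\Lambda_0$ large, and then $M$ large.
\end{proof}

\subsection{An estimate along the cascade}
In this subsection we are in the setting of Theorem \ref{thmA}. Cutting $\{1,\dots,n\}$ just before each noise link, we obtain consecutive \emph{blocks} $I_1,\dots,I_m$. The set $\cO_i$ is the same for all indices $i$ of one block. For drift links, the proof below uses the multiplier of \cite{GT,BEM}. What matters here is that the estimate of $\|z_k\|_{+\theta}$ loses no power of $\tau$.

\begin{lm}\label{lmchain}
Suppose that one of the following holds:
\begin{enumerate}[\rm(a)]
\item we are in case {\rm(i)}, $k=1$, $k'=n$, and $z$ solves \eqref{adj} on $J$;
\item we are in case {\rm(ii)}, $\{k,\dots,k'\}$ is a block, and $z$ is a free solution on $J$.
\end{enumerate}
Let $\theta$ be the bump of height $H$ over $\cO_k$. Then, for $\tau\ge c_HR$,
\[
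\E\int_J\|z_k\|_{+\theta}^2+\tau^{-4n}\sum_{j=k}^{k'}\E\int_J\|\theta z_j\|^2\le c_H\sum_{i\le k}\E\int_J\|\theta z_i\|^2+c_He^\tau\,\E\|z(s)\|^2 .
\]
\end{lm}

\begin{proof}
Put $\sigma_k=1$. For $k\le j<k'$, put $\sigma_{j+1}=\tau^2R^{-3/2}\sigma_j$ if $j+1$ is a drift link, and $\sigma_{j+1}=\tau R^{-1/2}\sigma_j$ if it is a noise link. Then $1\le\sigma_j\le\sigma_{j+1}\le\tau^{2n}$. The functions $\zeta_j=z_j/\sigma_j$, $k\le j\le k'$, satisfy
\[
d\zeta_j-L_j\zeta_j\,dt=\big(-\tau^2\hat a_j\zeta_{j+1}+f_j+\nabla\cdot F_j\big)dt+\big(-\tau\hat b_j\zeta_{j+1}+g_j\big)dW(t).
\]
The terms containing $\zeta_{j+1}$ are absent for $j=k'$, and the stochastic integral is absent in case (b). By \eqref{size} and the monotonicity of $\sigma_j$,
\[
|f_j|+\tau|F_j|+\tau|g_j|\le c\tau^{3/2}\Big(\sum_{i=k}^j|\zeta_i|+\sum_{i<k}|z_i|\Big).
\]
Let $\tn{\cdot}$ be the norm of $L^2(\Omega\times J\times G)$, and set
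\begin{gather*}
X_j=\tn{\theta\zeta_j},\qquad X_j'=\tau^{-1}\tn{\theta\nabla\zeta_j},\qquad r=\sum_{i<k}\tn{\theta z_i}+\big(e^\tau\E\|z(s)\|^2\big)^{1/2},\\
S=r+\sum_{j=k}^{k'}(X_j+X_j'),\qquad \rho=r+\tau^{-1/2}S\le2S .
\end{gather*}
Then $\tn{\theta f_j}+\tau\tn{\theta F_j}+\tau\tn{\theta g_j}\le c\tau^2\rho$. Moreover, $\theta=1$ at both ends of $J$, and $\E\|\zeta_j(t)\|^2\le r^2$ on $\overline J$ by \eqref{growth}. With $X_{k'+1}=0$, inequality \eqref{en} gives
\begin{equation}\label{grad}
X_j'\le c(X_j+X_{j+1}+\rho),\qquad k\le j\le k'.
\end{equation}
We claim that
\begin{equation}\label{step}
X_{j+1}^2\le c\big(\sqrt{X_jS}+\rho\big)S,\qquad k\le j<k'.
\end{equation}

Suppose first that $j+1$ is a drift link. Then $\hat b_j=0$, and \eqref{en} gives the better bound $(X_j')^2\le c(X_jS+\rho^2)$. Apply It\^o's formula to $\langle\theta^2\zeta_j,\zeta_{j+1}\rangle$ on $J$. The terms coming from $\theta_t$, from $L_j\zeta_j$ and from the whole drift of $\zeta_{j+1}$ are at most $c\tau^2(X_j+X_j')S$. Those coming from $f_j$, from $F_j$, from the quadratic covariation and from the ends of $J$ are at most $c\tau^2\rho S$. Since $\hat a_j\ge a_0$ in $\cO_k$ and $\theta=1$ outside $\cO_k$, we get
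\[
a_0X_{j+1}^2-cr^2\le\E\int_J\!\int_G\hat a_j\theta^2\zeta_{j+1}^2\le c(X_j+X_j'+\rho)S .
\]
This proves \eqref{step} for a drift link.

Suppose now that $j+1$ is a noise link. Equip $H^{-1}(G)$ with the Hilbert norm $\|\cdot\|_{-1}$ dual to $(\|\varphi\|^2+\tau^{-2}\|\nabla\varphi\|^2)^{1/2}$. We have $d(\theta\zeta_j)=\mathfrak f\,dt+\mathfrak g\,dW(t)$, where
\[
\mathfrak g=\theta(g_j-\tau\hat b_j\zeta_{j+1}),\qquad \E\int_J\|\mathfrak f\|_{-1}^2\le c\tau^4S^2 .
\]
It\^o's formula for $\|\theta\zeta_j\|_{-1}^2$ gives $\E\int_J\|\mathfrak g\|_{-1}^2\le r^2+c\tau^2X_jS$. Therefore
\[
a_0X_{j+1}^2-cr^2\le\E\int_J\!\int_G\hat b_j\theta^2\zeta_{j+1}^2=\frac1\tau\,\E\int_J\langle\theta g_j-\mathfrak g,\theta\zeta_{j+1}\rangle\le c\big(\rho+\sqrt{X_jS}\big)S,
\]
and \eqref{step} follows again.

By \eqref{step} and Young's inequality, $X_{j+1}\le\delta S+c(\delta)(X_j+\rho)$ for every $\delta>0$. By induction on $j$, we get $X_j\le\delta S+c(\delta)(X_k+\rho)$ for every $\delta>0$. Together with \eqref{grad}, this gives $S\le c(X_k+\rho)$. For large $\tau$ it follows that $S\le c(X_k+r)$, which implies the lemma.
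\end{proof}

\section{Observation through the noise}\label{sec3}

Throughout this section the coefficients are deterministic, and $0<t^*\le\min(T,1)$. We write $\Phi(t,s)v^0$ for the free solution which equals $v^0$ at time $s$.

\subsection{The Gramian}
The following lemma is the second moment form of the Wiener chaos expansion of $z$; see \cite{LoR} for such expansions.

\begin{lm}\label{lmgram}
There are bounded nonnegative quadratic forms $\cN(s,\cdot)$ on $L^2(G;\R^n)$, $0\le s\le t^*$, with two properties. Every solution $z$ of \eqref{adj} on $(s,t^*)$ satisfies
\begin{equation}\label{N1}
\E\,\cN(s,z(s))\le\E\int_s^{t^*}\|D^*z\|_{G_0}^2\,dt .
\end{equation}
Every free solution $v$ satisfies, for $s\le r\le t^*$,
\begin{equation}\label{N2}
\cN(s,v(s))=\cN(r,v(r))+\int_s^r\Big(\|D^*v(t)\|_{G_0}^2+\cN\big(t,B^*(t)v(t)\big)\Big)dt .
\end{equation}
\end{lm}

\begin{proof}
Define nonnegative quadratic forms recursively by
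\[
q_0(t,v^0)=\|D^*v^0\|_{G_0}^2,\quad \cN_k(s,v^0)=\int_s^{t^*}q_k(t,\Phi(t,s)v^0)\,dt,\quad q_{k+1}(t,v^0)=\cN_k(t,B^*(t)v^0).
\]
We have $z(t)=\Phi(t,s)z(s)-\int_s^t\Phi(t,r)B^*(r)z(r)\,dW(r)$. Since $q_k$ is deterministic, the It\^o isometry gives
\[
\E\,q_k(t,z(t))=\E\,q_k(t,\Phi(t,s)z(s))+\E\int_s^tq_k\big(t,\Phi(t,r)B^*(r)z(r)\big)\,dr .
\]
Integrating in $t$ and using Fubini's theorem, we find
\[
\E\int_s^{t^*}q_k(t,z(t))\,dt=\E\,\cN_k(s,z(s))+\E\int_s^{t^*}q_{k+1}(t,z(t))\,dt .
\]
Thus $\cN=\sum_{k\ge0}\cN_k$ satisfies \eqref{N1}. Taking $z(s)$ deterministic and using the energy estimate, we see that $\cN(s,\cdot)$ is bounded. Summing the definitions of the $\cN_k$ gives \eqref{N2} for $r=t^*$, and the general case follows by subtraction.
\end{proof}

We say that an index $j$ is \emph{weakly observable with delay $d$} if, for all $H\ge1$ and $\eps>0$, there is $c$ such that
\begin{equation}\label{weak}
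\|v^0_j\|_{-\theta}\le\eps\|\theta v^0\|+e^{c\tau}\cN(s,v^0)^{1/2}
\end{equation}
whenever $\tau\ge cR$, $\theta\in\cW_H$, $0\le s\le t^*-d/\tau$ and $v^0\in L^2(G;\R^n)$. The rest of the section proves the following key estimate.

\begin{thm}\label{thmweak}
Under the assumptions of Theorem \ref{thmA}{\rm(ii)} or of Theorem \ref{thmB}, every index is weakly observable with delay $n$.
\end{thm}

\subsection{Proof of Theorem \ref{thmweak} for cascades}
Let $\Pi_p$ be the projection onto the components with indices in $I_1\cup\dots\cup I_p$. Since $a_{i,i-1}\equiv0$ at every noise link, $\Pi_pv$ solves a closed system whenever $v$ is a free solution. In particular, $\Pi_pv$ is $M$-tame for $\tau\ge cMR$. We prove by induction on $p$ that for every $\mu\ge1$ there is $c$ with
\begin{equation}\label{Xp}
\|\Pi_p\Phi(s+1/\tau,s)v^0\|^2\le e^{c\tau}\cN(s,v^0)+e^{-\mu\tau}\|v^0\|^2,\qquad\tau\ge cR,\quad s\le t^*-p/\tau .
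\end{equation}
By Lemma \ref{lmback}, and with $\mu=2M+2$, this implies for any $H$ and $\eps$ that
\begin{equation}\label{Wp}
\|\Pi_pv^0\|_{-\theta}\le\eps\|\theta\Pi_pv^0\|+e^{c\tau}\cN(s,v^0)^{1/2}+e^{-\tau}\|v^0\|,\qquad\theta\in\cW_H,
\end{equation}
in the same range of $\tau$ and $s$. For $p=m\le n$, estimate \eqref{Wp} gives the theorem.

Let $v(t)=\Phi(t,s)v^0$ and $k=\min I_p$. Let $\theta$ be the bump of an arbitrary height $H$ over $\cO_k$. We write $Z$ for any quantity of the form $e^{c\tau}\cN(s,v^0)+ce^\tau\|v^0\|^2$. It suffices to prove
\begin{equation}\label{goalX}
\sum_{i\le k}\int_J\|\theta v_i\|^2\le Z .
\end{equation}
Indeed, Lemma \ref{lmchain}(b) then gives $\int_J\|\theta\Pi_pv\|^2\le e^{c\tau}\cN(s,v^0)+e^{2\tau}\|v^0\|^2$ for large $\tau$. Lemma \ref{lmprop}, applied to $\Pi_pv$ with $\mu+3$ in place of $\mu$, then gives \eqref{Xp}.

For $p=1$ we have $k=1$ and $\cO_1\subset G_0$, so \eqref{goalX} follows from \eqref{N2} and \eqref{growth}.

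Let $p\ge2$. For $t\in J_0$, we use \eqref{Xp} for $p-1$, with $\mu=2H$ and with $1/(t-s)\in[\tau,4\tau]$ in place of $\tau$. For $t\in J\setminus J_0$, we use $\theta=1$ and \eqref{growth}. This gives
\begin{equation}\label{prev}
\int_J\|\theta\Pi_{p-1}v\|^2\le Z .
\end{equation}
It remains to estimate $v_k$. Put $\tilde v=R^{-1/2}B^*v$. By \eqref{shape} and \eqref{size},
\[
|\tilde v|\le c|v|,\qquad |\Pi_{p-1}\tilde v-\hat b_{k-1}v_k\,e_{k-1}|\le c|\Pi_{p-1}v| .
\]
Also, $\int_J\cN(t,\tilde v(t))\,dt\le\cN(s,v^0)$ by \eqref{N2}. Every $t\in J$ satisfies $t\le t^*-(p-1)/\tau$, so we may apply \eqref{Wp} for $p-1$ to $\tilde v(t)$ at time $t$. Squaring, integrating over $J$ and using \eqref{prev}, we get
\[
\int_J\|\hat b_{k-1}v_k\|_{-\theta}^2\le2\eps^2M_0^2\int_J\|\theta v_k\|^2+Z .
\]
On the other hand, Lemma \ref{lmchain}(b) and \eqref{prev} give $\int_J\|v_k\|_{+\theta}^2\le c_H\int_J\|\theta v_k\|^2+Z$. Since $\hat b_{k-1}\ge a_0$ in $\cO_k$ and $\theta=1$ outside $\cO_k$,
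\begin{align*}
a_0\int_J\|\theta v_k\|^2&\le\int_J\langle\hat b_{k-1}v_k,\theta^2v_k\rangle+Z\le\frac1\eps\int_J\|\hat b_{k-1}v_k\|_{-\theta}^2+\eps\int_J\|v_k\|_{+\theta}^2+Z\\
&\le\eps(2M_0^2+c_H)\int_J\|\theta v_k\|^2+Z .
\end{align*}
Choosing $\eps$ small proves \eqref{goalX} and completes the induction. \qed

\subsection{Proof of Theorem \ref{thmweak} for distinct noise intensities}
We now work under the assumptions of Theorem \ref{thmB}. Thus $R=1$, and $\cN(s,v^0)\le c\|v^0\|^2$ by \eqref{N1}. Let $P_k$ be the projection onto the $k$-th component. When $k$ is fixed, we write
\[
v^\perp=v-P_kv,\qquad U_l=\frac{B-b_lI}{b_k-b_l}\quad(l\ne k).
\]
A \emph{$k$-cycle} on $[t',t'']$ is a right-continuous function $v$ which is a free solution except at $n-1$ distinct interior times $r_l$, $l\ne k$, where $v(r_l)=U_lv(r_l-)$. The matrix $U_l$ is diagonal, with $k$-th entry $1$ and $l$-th entry $0$. So $v_k$ has no jump, $v_l(r_l)=0$, and each jump multiplies each component by a bounded number.

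\begin{lm}\label{lmcycle}
Let $[t',t'']\subset[0,t^*]$ have length $\delta>0$.
\begin{enumerate}[\rm1.]
\item For each $v^0$ there is a $k$-cycle with $v(t')=v^0$ and
\begin{equation}\label{cyc1}
\sup_{[t',t'']}\cN(t,v(t))+\int_{t'}^{t''}\|D^*v\|_{G_0}^2\le c\,\delta^{1-n}\cN(t',v^0).
\end{equation}
\item Let $\Theta$ be an $M$-weight. Every $k$-cycle satisfies, for $t\in[t',t'']$,
\begin{equation}\label{cyc2}
\|e^\Theta v^\perp(t)\|^2\le\kappa\Big(\|e^\Theta v^\perp(t')\|^2+\int_{t'}^t\|e^\Theta v_k\|^2\Big),\qquad\|e^\Theta v^\perp(t'')\|^2\le\kappa\int_{t'}^{t''}\|e^\Theta v\|^2,
\end{equation}
where $\kappa=c\exp(cM^2\tau^2\delta)$ and $c$ is independent of $M$ and $\delta$.
\end{enumerate}
\end{lm}

\begin{proof}
Divide $[t',t'']$ into $n-1$ equal intervals, one for each $l\ne k$, and construct $v$ on them in turn. Suppose that $v$ has been constructed up to the left end $t_0$ of the interval assigned to $l$, and continue it freely. By \eqref{N2}, there is an interior time $r_l$ of this interval with
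\[
\cN(r_l,Bv(r_l-))\le\frac{n-1}\delta\,\cN(t_0,v(t_0)),\qquad\cN(r_l,v(r_l-))\le\cN(t_0,v(t_0)).
\]
We make the jump at this time, so that $\cN(r_l,v(r_l))\le c\delta^{-1}\cN(t_0,v(t_0))$. Between jumps, the function $\cN(t,v(t))+\int_{t'}^t\|D^*v\|_{G_0}^2$ is nonincreasing by \eqref{N2}. This proves \eqref{cyc1}.

Between jumps, \eqref{en} gives for each component
\[
\frac d{dt}\|e^\Theta v_l\|^2\le cM^2\tau^2\|e^\Theta v_l\|^2+c\|e^\Theta v\|^2 .
\]
Summing over $l\ne k$ and applying Gronwall's inequality from $t'$ gives the first estimate in \eqref{cyc2}. Applying Gronwall's inequality to each $v_l$ from the time $r_l$, where it vanishes, gives the second.
\end{proof}

A single, very short cycle acts as a projection.

\begin{lm}\label{lmproj}
For each $\mu\ge1$ there is $c$ such that, for all $k$ and $v^0$,
\begin{equation}\label{proj}
\cN(s,P_kv^0)\le e^{c\tau}\cN(s,v^0)+e^{-\mu\tau}\|v^0\|^2,\qquad\tau\ge c,\quad s\le t^*-1/\tau .
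\end{equation}
\end{lm}

\begin{proof}
Let $\delta=e^{-(\mu+1)\tau}\le1/\tau$. Let $v$ be the cycle on $[s,s+\delta]$ given by Lemma \ref{lmcycle}, and let $\tilde v=\Phi(\cdot,s)P_kv^0$. Both are bounded by $c\|v^0\|$ in $L^2(G)$.

Consider the functions $v_k-\tilde v_k$, and $v_l,\tilde v_l$ for $l\ne k$. Each vanishes at some time of the interval. Between jumps, each solves a scalar equation \eqref{gen} with $g=0$ and $\|f\|+\|F\|\le c\|v^0\|$. By \eqref{en} with $\Theta=0$, it follows that $\|v(s+\delta)-\tilde v(s+\delta)\|^2\le c\delta\|v^0\|^2$. Using \eqref{N2} for $\tilde v$, the boundedness of $\cN$ and \eqref{cyc1}, we obtain
\[
\cN(s,P_kv^0)\le\cN(s+\delta,\tilde v(s+\delta))+c\delta\|v^0\|^2\le c\delta^{1-n}\cN(s,v^0)+c\delta\|v^0\|^2 .\qedhere
\]
\end{proof}

Next we concatenate about $\tau/\log\tau$ cycles. They are frequent enough to decouple the $k$-th equation, and few enough to cost only a factor $e^{c\tau}$.

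\begin{lm}\label{lmorbit}
For each $M\ge1$ there is $c$ with the following property. Let $\tau\ge c$, $s\le t^*-1/\tau$ and $w^0\in L^2(G)$. There is a concatenation $v$ of $k$-cycles on $\overline J$, with $v(s)=w^0e_k$, such that $w=v_k$ is an $M$-tame solution and
\begin{gather}
\sup_{\overline J}\cN(t,v(t))+\int_J\|D^*v\|_{G_0}^2\le e^{c\tau}\cN(s,w^0e_k),\label{orb1}\\
\int_s^t\|e^\Theta v^\perp\|^2\le\frac1\tau\int_s^t\|e^\Theta w\|^2\quad\text{for all $t\in\overline J$ and all $M$-weights }\Theta.\label{orb2}
\end{gather}
\end{lm}

\begin{proof}
Divide $J$ into $\nu=\lceil c'M^2\tau/\log\tau\rceil$ intervals $[t_i,t_{i+1}]$ of equal length $\delta$. We choose the constant $c'$ so large that $\kappa\le c\tau^{1/4}$ in \eqref{cyc2}. For large $\tau$ we have $\tau^{-2}\le\delta\le\tau^{-2}\log\tau$, and hence $5\kappa^2\delta\le1/\tau$. On each interval in turn, take a cycle satisfying \eqref{cyc1}. Each cycle costs a factor $c\delta^{1-n}\le\tau^{2n}$, and $(\nu+1)\tau^{2n\nu}\le e^{c\tau}$. This gives \eqref{orb1}.

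Fix $t$ and $\Theta$. Put $\varrho_i=\|e^\Theta v^\perp(t_i)\|^2$, and let $\Xi_i$ be the integral of $\|e^\Theta w\|^2$ over $(t_i,t_{i+1})\cap(s,t)$. Then $\varrho_0=0$, and for $t_{i+1}\le t$ the estimates \eqref{cyc2} give
\[
\varrho_{i+1}\le\kappa\Xi_i+\kappa^2\delta(\varrho_i+\Xi_i)\le\tfrac12\varrho_i+2\kappa\Xi_i .
\]
Hence $\sum_{t_i\le t}\varrho_i\le4\kappa\sum_i\Xi_i$. By the first estimate in \eqref{cyc2},
\[
\int_s^t\|e^\Theta v^\perp\|^2\le\kappa\delta\sum_{t_i<t}(\varrho_i+\Xi_i)\le5\kappa^2\delta\int_s^t\|e^\Theta w\|^2,
\]
which is \eqref{orb2}. Finally, $w$ has no jumps, so it solves \eqref{gen} on all of $J$, with $g=0$ and $|f|+|F|\le c|v|$. By \eqref{orb2}, it is $M$-tame for $\tau\ge cM$.
\end{proof}

Every accessible index is reached by a path with at most $n-1$ arrows. So Theorem \ref{thmweak} follows from two assertions:
\begin{enumerate}[(A)]
\item if $d_k\ne0$, then $k$ is weakly observable with delay $1$;
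\item if $j\to k$ and $j$ is weakly observable with delay $d\ge1$, then $k$ is weakly observable with delay $d+1$.
\end{enumerate}
In case (A), let $\cO=G_0$ and $s\le t^*-1/\tau$. In case (B), let $\cO=\cO_{kj}$ and $s\le t^*-(d+1)/\tau$.

\emph{Step 1: a reduction.} Let $\theta$ be the bump of an arbitrary height $H$ over $\cO$. Let $M$ be any number such that $\log\theta$ is an $M$-weight, and take $v,w$ from Lemma \ref{lmorbit}. We write $Z$ for any quantity of the form $e^{c\tau}\cN(s,w^0e_k)+ce^\tau\|w^0\|^2$. It suffices to prove, for large $\tau$, that
\begin{equation}\label{goalY}
\int_J\|\theta w\|^2\le Z .
\end{equation}
Indeed, given $H'$ and $\eps'$, let $M'$ be the constant of Lemma \ref{lmback}. Take $H$ and a large $M\ge M'$ from Lemma \ref{lmprop} with $\mu=2M'+4$. These two lemmas and \eqref{goalY} give, for $\theta'\in\cW_{H'}$ and large $\tau$,
\[
\|w^0\|_{-\theta'}\le\eps'\|\theta'w^0\|+e^{-\tau}\|w^0\|+e^{c\tau}\cN(s,w^0e_k)^{1/2}.
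\]
We take $w^0=v^0_k$ and apply \eqref{proj} with a sufficiently large $\mu$. This yields \eqref{weak} for the index $k$, with $2\eps'$ in place of $\eps$.

\emph{Step 2: proof of \eqref{goalY} in case {\rm(A)}.} We have $|w|\le c|D^*v|+c|v^\perp|$, and $\theta=1$ outside $G_0$. By \eqref{orb2},
\[
\int_J\|\theta w\|^2\le ce^{2H\tau}\int_J\|D^*v\|_{G_0}^2+\frac c\tau\int_J\|\theta w\|^2+\int_J\|w\|^2 .
\]
We absorb the middle term, and use \eqref{orb1} and \eqref{growth} for the other two.

\emph{Step 3: proof of \eqref{goalY} in case {\rm(B)}.} Assume that $a_{kj}\ge a_0$ in $(0,T)\times\cO$; in the other case, change the sign of $\Psi$ below. Let $\delta=\tau^{-3}$. Fix $r\in J_0$ such that $\varphi=w(r)$ belongs to $H_0^1(G)$, as is the case for almost every $r$. Up to and including \eqref{pt}, $\theta$ stands for $\theta(r,\cdot)$.

Put $\psi(t)=\Phi(t,r)(\varphi e_k)$ for $t\in[r,r+\delta]$. Since $\tau^2\delta\le1$, \eqref{en} and Gronwall's inequality give successively, on this interval,
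\begin{gather*}
\|\theta\psi\|\le c_H\|\theta\varphi\|,\qquad\|\theta\psi^\perp\|\le c_H\sqrt\delta\,\|\theta\varphi\|,\qquad\|\theta(\psi_k-\varphi)\|\le c_H\tau\sqrt\delta\,\|\varphi\|_{+\theta},\\
\|\theta\psi_j(r+\delta)\|^2+\int_r^{r+\delta}\|\theta\nabla\psi_j\|^2\le c_H\delta^2\|\theta\varphi\|^2 .
\end{gather*}
For the third estimate, $\psi_k-\varphi$ solves \eqref{gen} with zero initial value, $|f|\le c|\psi|$ and $|F|\le c|\nabla\varphi|+c|\psi|$. For the fourth, we use that $C_{kj}\equiv0$, so that
\begin{equation}\label{eqj}
\partial_t\psi_j-L_j\psi_j=-a_{kj}\psi_k-\sum_{i\ne k}\big(a_{ij}\psi_i-\nabla\cdot(C_{ij}\psi_i)\big),\qquad\psi_j(r)=0 .
\end{equation}
Here $|f|\le c|\psi|$ and $|F|\le c|\psi^\perp|$, and in \eqref{en} we bound $2|f||\psi_j|$ by $\delta|f|^2+\delta^{-1}\psi_j^2$.

Let $\Psi=-\delta^{-1}\psi_j(r+\delta)$, so that $\|\theta\Psi\|\le c_H\|\theta\varphi\|$. Testing \eqref{eqj} with $\theta^2\varphi$ and using the last three estimates above, we find
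\[
\Big|\langle\Psi,\theta^2\varphi\rangle-\frac1\delta\int_r^{r+\delta}\!\!\int_Ga_{kj}\theta^2\varphi^2\Big|\le c_H\tau\sqrt\delta\,\|\varphi\|_{+\theta}^2 .
\]
As $\theta=1$ outside $\cO$, this implies
\begin{equation}\label{low}
a_0\|\theta\varphi\|^2\le\|\Psi\|_{-\theta}\|\varphi\|_{+\theta}+c_H\tau^{-1/2}\|\varphi\|_{+\theta}^2+c\|\varphi\|^2 .
\end{equation}

We have $r+\delta\le s+1/\tau\le t^*-d/\tau$. The weak observability of $j$, applied to $\Psi e_j$, gives for any $\eps>0$
\[
\|\Psi\|_{-\theta}\le c_H\eps\|\theta\varphi\|+e^{c\tau}\cN\big(r+\delta,P_j\psi(r+\delta)\big)^{1/2}.
\]
We remove $P_j$ by \eqref{proj}, with $\mu$ large enough to compensate for the factor $e^{c\tau}$. Next, \eqref{N2} gives $\cN(r+\delta,\psi(r+\delta))\le\cN(r,P_kv(r))$. We then remove $P_k$ by \eqref{proj}, with a still larger $\mu$. The result is
\[
\|\Psi\|_{-\theta}\le c_H\eps\|\theta\varphi\|+e^{c\tau}\cN(r,v(r))^{1/2}+\|v(r)\| .
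\]
We insert this in \eqref{low} and use Young's inequality:
\begin{equation}\label{pt}
a_0\|\theta w(r)\|^2\le c_H\big(\eps+\tau^{-1/2}\big)\|w(r)\|_{+\theta}^2+e^{c\tau}\cN(r,v(r))+c\|v(r)\|^2 .
\end{equation}

Now integrate over $r\in J_0$, and recall that $\theta=1$ on $J\setminus J_0$. By \eqref{orb2} with $\Theta=0$ and \eqref{growth}, we have $\int_J\|v\|^2\le2e^\tau\|w^0\|^2$. Together with \eqref{orb1} and \eqref{cacc}, this gives
\[
a_0\int_J\|\theta w\|^2\le c_H\big(\eps+\tau^{-1/2}\big)\int_J\|\theta w\|^2+Z .
\]
Taking $\eps$ small and then $\tau$ large proves \eqref{goalY}. The proof of Theorem \ref{thmweak} is complete. \qed

\section{Null controllability results: Proof of Theorems \ref{thmA} and \ref{thmB}}\label{sec4}

\begin{proof}[Proof of Proposition \ref{propobs}]
\emph{Step 1: an estimate on short intervals.} We show that there is $c_4\ge1$ such that
\begin{equation}\label{one}
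\E\|z(t^*)\|^2\le e^{c_4\tau}\mathcal I+e^{-\tau}\,\E\|z(s)\|^2,\qquad\mathcal I=\E\int_s^{t^*}\|D^*z\|_{G_0}^2\,dt,
\end{equation}
whenever $\tau\ge c_4R$, $s\ge0$ and $t^*=s+(n+1)/\tau\le\min(T,1)$.

Let $\theta$ be the bump given by Lemma \ref{lmprop} for $\mu=n+4$. We take it over $\cO_1$ in the setting of Theorem \ref{thmA}, and over $G_0$ in that of Theorem \ref{thmB}. We claim that, for $\tau\ge cR$,
\begin{equation}\label{loc}
\E\int_J\|\theta z\|^2\le e^{c\tau}\mathcal I+e^{2\tau}\,\E\|z(s)\|^2 .
\end{equation}
In case (i) of Theorem \ref{thmA}, this follows from Lemma \ref{lmchain}(a), because
\[
\E\int_J\|\theta z_1\|^2\le e^{2H\tau}\mathcal I+e^\tau\,\E\|z(s)\|^2 .
\]
In the other cases, we apply Theorem \ref{thmweak} to $z(t,\omega)$ for $t\in J$, noting that $t\le t^*-n/\tau$. For almost every $(t,\omega)$ we obtain
\[
\|\theta z\|^2\le\|z\|_{-\theta}\|z\|_{+\theta}\le(n+1)\eps\|z\|_{+\theta}^2+e^{c\tau}\cN(t,z(t)).
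\]
We integrate, use \eqref{N1} and \eqref{cacc}, and choose $\eps$ small. This proves \eqref{loc}.

By Lemma \ref{lmprop} and \eqref{loc},
\[
\E\|z(s+1/\tau)\|^2\le e^{c\tau}\mathcal I+e^{-(n+1)\tau}\,\E\|z(s)\|^2 .
\]
Applying \eqref{growth} on the next $n$ intervals of length $1/\tau$, we get \eqref{one}.

\emph{Step 2: summation.} We use the telescoping argument of Miller \cite{Mi}. Put
\[
T'=\min\Big(T,\frac1{c_4R}\Big),\qquad t_i=\Big(\frac{c_4}{c_4+1}\Big)^iT',\qquad\tau_i=\frac{n+1}{t_i-t_{i+1}},\qquad i\ge0 .
\]
Then $\tau_i\ge c_4R$ and $c_4\tau_{i+1}=(c_4+1)\tau_i$. So \eqref{one} gives
\[
e^{-c_4\tau_i}\E\|z(t_i)\|^2-e^{-c_4\tau_{i+1}}\E\|z(t_{i+1})\|^2\le\E\int_{t_{i+1}}^{t_i}\|D^*z\|_{G_0}^2\,dt .
\]
Since $\E\|z(t)\|^2$ is bounded and $\tau_i\to\infty$, summation over $i$ yields
\begin{equation}\label{obsshort}
\E\|z(T')\|^2\le e^{c(1/T+R)}\,\E\int_{Q_0}|D^*z|^2\,dx\,dt .
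\end{equation}

\emph{Step 3: from $T'$ to $T$.} In the setting of Theorem \ref{thmB}, inequality \eqref{en} with $\Theta=0$ gives $\E\|z(T)\|^2\le e^{cT}\E\|z(T')\|^2$, and \eqref{obs} follows.

In the setting of Theorem \ref{thmA}, we return to the original unknowns. This leaves $z_1$ unchanged and costs a factor at most $R_3^{3n}$, so \eqref{obsshort} still holds with a larger $c$. We then apply \eqref{en}, with $\Theta=0$, to the system given by \eqref{scal} for $k=2$. In the original unknowns, the result is
\[
\E\|z(T)\|^2\le R_2^{2n}\,e^{cTR_2}\,\E\|z(T')\|^2 .
\]
Comparing the exponents in the definitions shows that $R_2\le R_3^{3/2}$. Thus $R_2^{2n}\le e^{cR_3}$, and \eqref{obs} follows.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thmA} and \ref{thmB}]
For solutions of \eqref{sys} and \eqref{adj}, It\^o's formula gives
\begin{equation}\label{dual}
\E\langle y^T,z(T)\rangle-\E\langle y(0),z^0\rangle=\E\int_{Q_0}u\,D^*z\,dx\,dt .
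\end{equation}
Fix $y^T$. By \eqref{obs}, the map $D^*z|_{Q_0}\mapsto\E\langle y^T,z(T)\rangle$ is a well defined linear functional on a subspace of $L^2_{\mathcal F}(0,T;L^2(G_0))$. Its norm is at most $\exp(c_0K)(\E\|y^T\|^2)^{1/2}$. By the Hahn--Banach and Riesz theorems, it is represented by some $u\in L^2_{\mathcal F}(0,T;L^2(G_0))$ satisfying the same bound. For this control, \eqref{dual} gives $\E\langle y(0),z^0\rangle=0$ for all $z^0$, so $y(0)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
A continuous function that does not vanish identically is bounded away from zero, with a fixed sign, on some ball. Sufficiency therefore follows from Theorem \ref{thmA}(ii), with noise links only, and from Theorem \ref{thmB}.

Suppose that the condition fails. In part 1, let $I=\{k,\dots,n\}$, where $b_{k,k-1}\equiv0$. In part 2, let $I$ be the set of indices that are not accessible. In both cases, the equations of \eqref{sys} with indices in $I$ form a closed system which does not contain $u$. Choose $y^T$ deterministic with $(y^T_i)_{i\in I}\ne0$. By uniqueness, $(Y_i)_{i\in I}=0$, and $(y_i)_{i\in I}$ solves a deterministic parabolic system. The backward uniqueness theorem of Lions and Malgrange \cite{LM} shows that $(y_i(0))_{i\in I}\ne0$, whatever the control.
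\end{proof}

\section{Conclusion}
We have extended the null controllability theorem of \cite{BEM}, together with its cost estimate, to cascades with both drift links and noise links. For deterministic coefficients, the noise links can be placed anywhere in the domain. So can the drift couplings, when $B$ is also constant and diagonal with distinct entries. In that case the cascade structure can be replaced by accessibility in the coupling graph, which is necessary as well for diagonal convection and continuous, time-independent couplings. By Remark \ref{rmksharp}, the statement on drift couplings fails without noise. Our method leaves open the case of random coefficients with couplings outside the control region, and that of variable noise intensities in Theorem \ref{thmB}.

\end{document}
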